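# Low-Noise Optimality of the Degrees-of-Freedom Discrepancy Principle for Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The discrepancy principle needs a target value for the residual. We study the target "noise variance times residual degrees of freedom" for total variation (TV) regularization under Gaussian white noise of known variance. For any blur, image and noise level, a bisection version of this rule has normalized prediction error at most the statistical dimension of the blurred descent cone. The leading constant is one, and the remainder for $n$ pixels is of order $\sqrt n$ up to logarithms. For a non-constant TV-minimal image, no parameter beats this bound by more than the remainder as the noise tends to zero. We then treat the restoration error of large images when the blur is composed with a uniformly random rotation. The blur may be ill-conditioned, but its limiting spectrum must have no atom at zero and must not be a point mass. If a positive fraction of the pixels is flat and the noise is small relative to the edges, the same rule asymptotically minimizes the restoration error. Among parameters with bounded normalized error, it does so in every spectral band at once.**

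***Index Terms*—Regularization parameter, discrepancy principle, degrees of freedom, total variation (TV), statistical dimension.**

## I. Introduction

A blurred and noisy image with $n=n_1n_2$ pixels is commonly modeled as
$$g=Hf_0+\sigma z,\qquad z\sim N(0,I_n), \tag{1}$$
where $f_0$ is the clean image, and the matrix $H$ and the noise level $\sigma$ are known. TV regularization [17] estimates $f_0$ by
$$f(\lambda)\in\operatorname*{argmin}_f\Big\{\mathrm{TV}(f)+\frac\lambda2\|Hf-g\|^2\Big\}. \tag{2}$$
Morozov's discrepancy principle [13] chooses $\lambda$ so that $\|Hf(\lambda)-g\|^2=\tau n\sigma^2$. The usual value $\tau=1$ tends to over-smooth. A remedy from linear smoothing [9], [11] is to solve instead
$$\|Hf(\lambda)-g\|^2=\sigma^2\,\mathrm{DF}(\lambda), \tag{3}$$
where $\mathrm{DF}(\lambda)$ is the number of degrees of freedom left in the residual.

Wen and Chan [23] brought (3) to TV restoration. With no expression for DF available, they used a surrogate of the form $\operatorname{trace}[(\mu HH^T+I)^{-1}]$. In their experiments the improvement in signal-to-noise ratio (ISNR) was close to its maximum over $\tau$, particularly at low noise. They did not prove this. Formulas for the true DF were later obtained in [22], but they do not show that (3) selects a good parameter.

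Stein's unbiased risk estimate is another way to use DF. Bellec and Zhang [3] proved oracle inequalities for it over finite families of Lipschitz estimators. These concern the prediction error $\|H(f-f_0)\|^2$, whereas the ISNR measures the restoration error $\|f-f_0\|^2$. For TV denoising, a residual-based estimator that is minimax up to logarithmic factors is given in [6].

Sharp constants are known when the parameter is supplied by an oracle. They involve the statistical dimension [1], [5] of the cone of descent directions at $f_0$. Denoising is treated in [14], Gaussian matrices in [15], [20], and random matrices with orthonormal rows in [14], [19]. In these works the best tuning requires either the regularizer's value or its subdifferential at $f_0$. For rotationally invariant matrices with a general spectrum, exact errors for separable penalties are derived in [10], [12]; see also [18].

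In this paper we show that (3) finds the oracle tuning from the data. Let $T$ be the descent cone of TV at $f_0$, let $C$ be the closure of $HT$, and let $\delta$ denote statistical dimension.

1. For any $f_0$, $\sigma$ and $H$ with $H\mathbf 1\ne0$, the prediction error is at most $\sigma^2(\delta(C)+52\sqrt{n\ell})$ with high probability. Here $\ell\le n/4$ is a logarithmic factor (Theorem 1).
2. Let $f_0$ be non-constant and TV-minimal among the images with the same blur. As $\sigma\to0$, no choice of $\lambda$ beats this bound by more than the remainder. A fixed $\tau$ loses about $n\sigma^2(\sqrt\tau-\sqrt{1-\delta(C)/n})^2$ (Theorem 2).
3. Let $H$ have uniformly random right singular vectors and a non-degenerate limiting spectrum, and let $\delta(T)/n$ stay below one. At every noise level, the error of the rule is asymptotically that of a Wiener filter whose parameter can be read off from the residual (Theorem 3). At low noise, the rule asymptotically attains the best ISNR over all $\lambda$ (Theorem 4).

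The last statement is the main result. Equation (3) involves only the residual, and one would expect an ill-conditioned problem to need different parameters for prediction and for restoration. Under the stated assumptions one parameter is optimal for both. The random rotation is a real restriction: for a pure convolution we prove optimality only in prediction.

Section II contains the notation and two facts about the residual. Section III gives the algorithm and its analysis for an arbitrary blur. The restoration error is studied in Section IV, and Section V concludes. The lemmas are proved in the Appendix.

## II. Residual and Degrees of Freedom

### A. Notations

Norms of vectors are Euclidean. Let $n_1,n_2\ge2$, let $\nabla$ be the periodic forward difference gradient, so that $\|\nabla\|^2\le8$, and let $\mathrm{TV}(f)=\sum_i|(\nabla f)_i|$. We assume $H\in\mathbb R^{n\times n}$ and $H\mathbf 1\neq0$. Then (2) has a solution and $Hf(\lambda)$ is unique. The largest and smallest positive singular values of $H$ are $s_+$ and $s_-$.

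The subgradients of TV at $f$ are the vectors $q=\nabla^T\gamma$ with $|\gamma_i|\le1$ and $\langle q,f\rangle=\mathrm{TV}(f)$. Write $\bar f$ for the constant image with the mean of $f$. Then
$$\|q\|\le\sqrt{8n},\qquad \|q\|\ge\frac{\mathrm{TV}(f)}{\|f-\bar f\|}\ge\frac1{\sqrt n}\quad\text{if }f\ne\bar f. \tag{4}$$

For a closed convex cone $K$, let $\Pi_K$ be the projection, $K^\circ$ the polar cone, and $\delta(K)=\mathbb E\|\Pi_Kz\|^2$. We have $\delta(K)+\delta(K^\circ)=n$. The descent cone $T$ is the closed cone generated by $\{f-f_0:\mathrm{TV}(f)\le\mathrm{TV}(f_0)\}$, and $C=\overline{HT}$. Finally, put
$$h_\lambda=\frac{f(\lambda)-f_0}{\sigma},\qquad r_\lambda=z-Hh_\lambda,\qquad \tau(\lambda)=\frac{\|r_\lambda\|^2}{n}.$$

### B. The Residual as a Projection

The optimality condition of (2) is
$$\lambda\sigma H^Tr_\lambda\in\partial\mathrm{TV}(f(\lambda)). \tag{5}$$
It shows that $r_\lambda$ is the projection of $g/\sigma$ onto the convex set $\{r:\lambda\sigma H^Tr\in\partial\mathrm{TV}(0)\}$. Hence $z\mapsto r_\lambda$ is 1-Lipschitz, and almost everywhere its Jacobian is symmetric with eigenvalues in $[0,1]$. We define
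$$\mathrm{DF}(\lambda)=\operatorname{div}_z r_\lambda=n-\operatorname{div}_g Hf(\lambda),$$
which depends only on the data. From (5) we also get
$$\mathrm{TV}(f(\lambda))\le\mathrm{TV}(f_0)+\lambda\sigma^2\langle r_\lambda,Hh_\lambda\rangle. \tag{6}$$

**Lemma 1.** *If $\lambda<\lambda'$, then $\|r_\lambda-r_{\lambda'}\|\le(\lambda'/\lambda-1)\|r_{\lambda'}\|$ and $\|r_\lambda-r_{\lambda'}\|^2\le\|r_\lambda\|^2-\|r_{\lambda'}\|^2$.*

**Lemma 2.** *Fix $\lambda>0$ and $0<\ell\le n/4$. With probability at least $1-2e^{-\ell}$, the inequality $\|r_\lambda\|^2\le4n$ implies $|\langle z,r_\lambda\rangle-\mathrm{DF}(\lambda)|\le4\sqrt{n\ell}$.*

Since $\langle r_\lambda,Hh_\lambda\rangle=\langle z,r_\lambda\rangle-\|r_\lambda\|^2$, equation (3) says approximately that *the residual is orthogonal to the prediction error*. The expectation form of this orthogonality characterizes the oracle parameter in [15].

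## III. Parameter Selection for an Arbitrary Blur

Equation (3) may have many roots. Algorithm 1 looks for a sign change, with a tolerance $\zeta$, and returns the smoother of the two bracketing solutions. Its grid has $J=O(\sqrt n\log(ns_+/s_-))$ steps, and the bisection solves (2) at most $\lceil\log_2J\rceil$ times.

---

**Algorithm 1** Discrepancy Principle with Degrees of Freedom

**Input:** $g$, $H$, $\sigma$, failure probability $\beta\in(0,1)$.

1. Set $\lambda_j=(1+n^{-1/2})^j/(2n\sigma s_+)$. Let $J$ be the first index with $\lambda_J\ge\sqrt{8n}/(\sigma s_-)$.
2. Set $\ell=\log(3J/\beta)$, $\zeta=4\sqrt{n\ell}$, $i=0$, $j=J$.
3. **While** $j-i>1$, set $m=\lfloor(i+j)/2\rfloor$. If $\|Hf(\lambda_m)-g\|^2\le\sigma^2(\mathrm{DF}(\lambda_m)+\zeta)$, set $j=m$; otherwise set $i=m$.
4. **Return** $\hat\lambda=\lambda_i$ and $\hat f=f(\hat\lambda)$.

---

We write $\hat h$, $\hat r$, $\hat\tau$ for the quantities at $\hat\lambda$.

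### A. Error Analysis

Assume $\ell\le n/4$. Let $b$ be the component of $Hf_0/\sigma$ orthogonal to $H\mathbf 1$. By Gaussian concentration and a union bound, the following hold together with probability at least $1-\beta$:

- the conclusion of Lemma 2 at $\lambda_1,\dots,\lambda_{J-1}$;
- $\|z\|\le\sqrt n+\sqrt{2\ell}$, and hence $\|z\|^2\le3n$;
- $\|\Pi_Cz\|\le\sqrt{\delta(C)}+\sqrt{2\ell}$;
- $|\langle b,z\rangle|\le\sqrt{2\ell}\,\|b\|$.

We work on this event. The algorithm ends with two adjacent indices $i$ and $i+1$.

*The index $i$.* We claim that $\mathrm{TV}(\hat f)\le\mathrm{TV}(f_0)$ and $\langle\hat r,H\hat h\rangle\le\ell/2$.

Let $i>0$, so that the test failed at $i$. If $\langle\hat r,H\hat h\rangle>0$, then $\|\hat r\|^2<\langle z,\hat r\rangle$ and $\|\hat r\|\le\|z\|$. By Lemma 2 the test would then have succeeded. Hence $\langle\hat r,H\hat h\rangle\le0$, and (6) gives the claim.

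If $i=0$ and $\hat f$ is not constant, (4) and (5) give $\|\hat r\|\ge2\sqrt n\ge\|z\|$. Again $\langle\hat r,H\hat h\rangle\le0$. If $i=0$ and $\hat f$ is constant, then $\mathrm{TV}(\hat f)=0$ and $\langle\hat r,H\hat h\rangle=-\|b\|^2-\langle b,z\rangle\le\ell/2$.

*The index $i+1$.* Its residual $r$ satisfies $\|r\|^2\le4n$ and $\langle r,z-r\rangle\ge-2\zeta$. If $i+1<J$, this follows from the successful test and Lemma 2. If $i+1=J$, let $P$ project onto the range of $H$. Then $\|Pr\|\le1$ by (4) and (5). Since $z-r$ lies in that range, $\|r\|^2\le1+\|z\|^2$ and $\langle r,z-r\rangle\ge-\|z\|-1$, which suffices.

Lemma 1 now gives $\|\hat r-r\|\le2$. Therefore
$$\langle\hat r,H\hat h\rangle=\langle r,z-r\rangle+\langle\hat r-r,z-2r\rangle-\|\hat r-r\|^2\ge-2\zeta-12\sqrt n-4\ge-6\zeta .$$
It follows that $\|H\hat h\|^2\le\|z\|^2-\|\hat r\|^2+12\zeta$. Moreover $H\hat h\in C$, so $\|\hat r\|^2\ge\operatorname{dist}(z,C)^2=\|z\|^2-\|\Pi_Cz\|^2$. We have proved the following theorem.

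**Theorem 1.** *Let $H\mathbf 1\ne0$ and $\ell\le n/4$. For every $f_0$ and $\sigma>0$, with probability at least $1-\beta$, we have $\mathrm{TV}(\hat f)\le\mathrm{TV}(f_0)$, $|\langle\hat r,H\hat h\rangle|\le24\sqrt{n\ell}$, and*
$$\sigma^{-2}\|H(\hat f-f_0)\|^2\le\|\Pi_Cz\|^2+48\sqrt{n\ell}\le\delta(C)+52\sqrt{n\ell}. \tag{7}$$

### B. The Optimal Upper Bound for the Residual

Suppose that $f_0$ is non-constant and minimizes TV subject to $Hf=Hf_0$. Replacing $f_0$ by such a minimizer changes neither the data nor the prediction error. Fix $z$, let $\sigma_k\to0$, and choose parameters $\lambda^k$ arbitrarily. Write $f_k$ and $r_k$ for the solutions and residuals.

Consider a subsequence with $r_k\to r$. Then $Hf_k\to Hf_0$. Since $H\mathbf 1\ne0$, any subsequence of $f_k$ with bounded TV is bounded, and so $\liminf\mathrm{TV}(f_k)\ge\mathrm{TV}(f_0)$. If $\mathrm{TV}(f)<\mathrm{TV}(f_0)$, then (5) gives $\langle r_k,H(f-f_k)\rangle<0$ for large $k$. Thus $\langle r,H(f-f_0)\rangle\le0$. Such images $f$ are dense in the sublevel set, so $r\in C^\circ$. The decomposition $z=\Pi_Cz+\Pi_{C^\circ}z$ then yields
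$$\|z-r\|^2\ge\|\Pi_Cz\|^2+\|\Pi_{C^\circ}z-r\|^2 .$$
Along subsequences with $\|r_k\|\to\infty$ the prediction error diverges. Hence we obtain the matching lower bound.

**Theorem 2.** *Let $f_0$ be non-constant and minimize TV subject to $Hf=Hf_0$. For every $z$,*
$$\liminf_{\sigma\to0}\ \inf_{\lambda>0}\|Hh_\lambda\|^2\ge\|\Pi_Cz\|^2 .$$
*If $\lambda$ is chosen so that $\tau(\lambda)\to\tau$ as $\sigma\to0$, then*
$$\liminf_{\sigma\to0}\|Hh_\lambda\|^2\ge\|\Pi_Cz\|^2+\big(\sqrt{n\tau}-\|\Pi_{C^\circ}z\|\big)^2 .$$

At low noise, Algorithm 1 is therefore within $O(\sigma^2\sqrt{n\ell})$ of the best parameter in hindsight. Since $\|\Pi_{C^\circ}z\|=\sqrt{n-\delta(C)}+O_P(1)$, the optimal $\tau$ is $1-\delta(C)/n$ to leading order. The choice $\tau=1$ loses at least $\sigma^2(\delta(C)^2/(4n)-O_P(\sqrt n))$.

## IV. Restoration Error

### A. Randomly Rotated Blur

We now let $n\to\infty$, with $f_0$ and $\sigma$ deterministic and depending on $n$. We take $\beta=1/n$ and assume the following.

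**(A1)** $H=SO$, where $O$ is a uniformly distributed orthogonal matrix independent of $z$, and $S=\operatorname{diag}(s_i)$ is deterministic with $0\le s_i\le1$. The empirical law of the $s_i$ converges to a law that has no atom at zero and is not a point mass. Also $\ell=o(n)$.

**(A2)** $d:=\delta(T)/n\le1-c$ for a fixed $c>0$.

Left singular vectors do not affect the problem, so (A1) describes a blur composed with a random rotation. The condition on the limit law holds, as $n_1,n_2\to\infty$, for any fixed, normalized, nonnegative point spread function supported on finitely many and at least two pixels. This includes the uniform blur. The condition $\ell=o(n)$ only excludes doubly exponential ratios $s_+/s_-$.

Condition (A2) holds if a fixed fraction of the pixels has zero gradient. Indeed, if there are $m$ such pixels, then $\mathbb E\max_{q\in\partial\mathrm{TV}(f_0)}\langle z,q\rangle\ge m$. Since $\partial\mathrm{TV}(f_0)\subset T^\circ$, (4) gives $\delta(T^\circ)\ge m^2/(8n)$.

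Only the lower bound needs low noise. Let $\Delta$ be the smallest nonzero $|(\nabla f_0)_i|$, and put $\chi=\Delta\,\mathrm{TV}(f_0)/\|f_0-\bar f_0\|$.

**(A3)** $f_0$ is non-constant and $\sigma\sqrt n/\chi\to0$.

If edges occupy a fixed fraction of the pixels and the intensity range is $O(\Delta)$, then (A3) follows from $\sigma/\Delta\to0$.

Write $\operatorname{av}$ for the average over $i$. For deterministic weights $b\in[0,1]^n$ define
$$\mathcal E_b(\lambda)=\operatorname{av}\big(b\,(Oh_\lambda)^2\big),\qquad \Psi_b(\mu)=\operatorname{av}\frac{b\mu}{1+\mu s^2},\qquad A(\mu)=\operatorname{av}\frac{\mu s^2}{1+\mu s^2}.$$
The weights $b=1$ give the normalized restoration error, $b=s^2$ gives the prediction error, and an indicator gives the error in one spectral band. The function $\Psi_b$ is the corresponding error of a Wiener filter with prior variance $\mu\sigma^2$. Define $\mu_*$ and $\hat\mu$ by
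$$A(\mu_*)=d,\qquad A(\hat\mu)=\max(1-\hat\tau,0).$$

By (A1), $A(\mu)$ is close to $1$ for large $\mu$, and $A'$ is bounded below on bounded intervals, uniformly for large $n$. In particular $\mu_*$ is bounded. Let $\pi(\varepsilon)$ be the mass of $[0,\varepsilon]$ under the limit law, so that $\pi(\varepsilon)\to0$ as $\varepsilon\to0$. The letter $G$ denotes a standard Gaussian vector.

**Lemma 3.**

*(i) Let $\mathcal D$ lie in the unit ball, with $\mathbb E\sup_{y\in\mathcal D}\langle G,y\rangle\le\theta\sqrt n$. If $U$ is a uniformly random subspace of dimension at most $\pi n$, where $\pi<1$, then $\sup_{\mathcal D}\|P_Uy\|\le(\theta+\sqrt\pi)/(1-\sqrt\pi)+o_P(1)$.*

*(ii) Under (A1) and (A2), $\delta(C)\le\delta(T)+o_P(n)$.*

*(iii) If $f_0$ is non-constant and $q\in\partial\mathrm{TV}(f_0+y)$, then $\operatorname{dist}(q,T^\circ)\le16\|y\|\|q\|/\chi$.*

### B. The Truncated Problem

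Fix $\varepsilon\in(0,1)$. Put $t_i=\max(s_i,\varepsilon)$ and $S_\varepsilon=\operatorname{diag}(t_i)$, and define $A_\varepsilon$ like $A$ with $t$ in place of $s$. Then $0\le A_\varepsilon(\mu)-A(\mu)\le\mu\varepsilon^2$. The truncated problem is
$$\min_h\ \tfrac12\|S_\varepsilon Oh-z\|^2+F(h),\qquad F(h)=\frac{\mathrm{TV}(f_0+\sigma h)}{\lambda\sigma^2}. \tag{8}$$

For $\alpha\in(0,1)$, let $A_\varepsilon(\mu)=\alpha$ and set
$$a_i=\frac{\mu t_i^2}{1+\mu t_i^2},\quad \xi_i=\frac{a_i}{\alpha},\quad\omega_i=\frac{1-a_i}{1-\alpha},\quad k=\operatorname{av}(\omega t^2).$$
These quantities extend continuously to $\alpha\in[0,1]$. We have $\xi_i,\omega_i\in[\varepsilon^2,\varepsilon^{-2}]$, $\operatorname{av}\xi=\operatorname{av}\omega=1$ and $k\xi_i=\omega_it_i^2$. Let $B_i=\omega_i-\xi_i$ and $\Xi_i=\xi_i/t_i$, viewed also as diagonal matrices. Then $(1-\alpha)B_i=1-\xi_i$ and $\alpha B_i=\omega_i-1$, so
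$$\operatorname{av}B=0,\qquad \alpha(1-\alpha)\operatorname{av}B^2=1-\operatorname{av}(\omega\xi)\le1-\varepsilon^2. \tag{9}$$

Suppose $\alpha\le1-c_0$ for some $c_0>0$. Then $\mu$ is bounded, and $\omega_i$ and $k$ are bounded above and away from zero. These bounds do not depend on $\varepsilon$.

Let $\eta(x)=\operatorname{argmin}_y\{\|y-x\|^2/2+F(y)/k\}$. With $x\sim N(0,vI)$, consider the system
$$\alpha=\tfrac1n\mathbb E\operatorname{div}\eta(x),\qquad w=\tfrac1n\mathbb E\|\eta(x)-\alpha x\|^2,\qquad v=w\operatorname{av}B^2+\operatorname{av}\Xi^2. \tag{10}$$
Note that $v\ge1$. To a solution we attach
$$e_i=\omega_i^2w+\frac{a_i^2}{t_i^2},\qquad R=1-2\alpha+\operatorname{av}(t^2e)=\operatorname{av}\big((1-a)^2+w\omega^2t^2\big).$$

The next lemma is proved by vector approximate message passing [8], [16], using the conditioning technique of [4]. The use of the iterates to approximate a minimizer follows [10], [12].

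**Lemma 4.** *Assume (A1). For every deterministic sequence of parameters $\lambda$, system (10) has a solution for each $n$; fix one. Let $h$ solve (8), and put $r=z-S_\varepsilon Oh$ and $p=O^TS_\varepsilon r$.*

*(i) For deterministic $b\in[0,1]^n$, up to errors $o_P(1+w)$,*
$$\operatorname{av}\big(b(Oh)^2\big)=\operatorname{av}(be),\qquad\langle z,r\rangle/n=1-\alpha,\qquad\|r\|^2/n=R.$$

*(ii) Given $c_0,\rho>0$, there are $\rho',\varepsilon_0>0$ with the following property. Suppose $\varepsilon<\varepsilon_0$, $\alpha\le1-c_0$ and $w$ is bounded. Then, with probability tending to one, every $y$ satisfying*
$$F(y)-F(h)-\langle p,y-h\rangle\le\rho'n,\qquad\|S_\varepsilon O(y-h)\|^2\le\rho'n$$
*has $\|y-h\|\le2\rho\sqrt n$.*

The following lemma reduces all parameters, including data-dependent ones, to finitely many truncated problems.

**Lemma 5.** *Assume (A1), fix $M>0$, and put $\kappa=2\sqrt{\pi(\varepsilon)}+3\varepsilon(\sqrt M+1)$. There is a deterministic set $\Lambda_n$ of bounded cardinality, on which $w$ is bounded, such that the following holds with probability tending to one. For every $\lambda$ and every solution with $\|h_\lambda\|^2\le Mn$, there is $\lambda'\in\Lambda_n$ whose truncated solution $h'$ and residual $r'$ satisfy*
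$$\|S_\varepsilon O(h_\lambda-h')\|+\|r_\lambda-r'\|\le\kappa\sqrt n .$$
*Moreover, $\lambda'\ge\lambda$ unless $\|r_\lambda\|\le\kappa\sqrt n$.*

Below, $X\approx Y$ means that $X-Y$ tends to zero in probability when first $n\to\infty$ and then $\varepsilon\to0$. If neither side depends on $\varepsilon$, this says $X-Y=o_P(1)$.

### C. Error at the Selected Parameter

Assume (A1) and (A2). By Theorem 1 and Lemma 3(ii), with probability tending to one $\hat h\in T$, and
$$\langle\hat r,H\hat h\rangle=o_P(n),\qquad\|H\hat h\|^2\le nd+o_P(n).$$
Consequently
$$\langle z,\hat r\rangle/n=\hat\tau+o_P(1),\qquad\hat\tau\ge1-d-o_P(1). \tag{11}$$

Apply Lemma 3(i) to the unit vectors of $T$ and to $U=O^TV$. Here $V$ is spanned by the coordinates with $s_i<\varepsilon_1$, and $\varepsilon_1$ is small and fixed. With probability tending to one, $\|Hy\|^2\ge\varepsilon_1^2c\|y\|^2/4$ for all $y\in T$. Hence $\|\hat h\|^2\le Mn$ for a constant $M$.

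Take $\lambda'$ from Lemma 5. By (11), $\lambda'\ge\hat\lambda$ when $\varepsilon$ is small. Lemma 4(i) and (11) give $1-\alpha\approx\hat\tau\approx R$ for the solution of (10) at $\lambda'$. In particular we may assume $\alpha\le1-c/2$, and then $\mu\approx\hat\mu$.

Since $a_i(1-a_i)=\alpha(1-\alpha)\omega_i^2t_i^2/k$, we have
$$e_i-\frac{\mu}{1+\mu t_i^2}=\omega_i^2\Big(w-\frac{\alpha(1-\alpha)}k\Big),\qquad R-(1-\alpha)=\operatorname{av}(\omega^2t^2)\Big(w-\frac{\alpha(1-\alpha)}k\Big).$$
The same scalar appears in both identities. Thus the single equation $R\approx1-\alpha$ determines the error in every coordinate:
$$\max_i\Big|e_i-\frac{\hat\mu}{1+\hat\mu s_i^2}\Big|\approx0. \tag{12}$$

It remains to compare $\hat h$ with $h'$ where the singular values are small. Let $F$ correspond to $\lambda'$, and let $p'=O^TS_\varepsilon r'$. By (5), $(\hat\lambda/\lambda')H^T\hat r\in\partial F(\hat h)$. Since $\hat\lambda\le\lambda'$,
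$$F(\hat h)-F(h')-\langle p',\hat h-h'\rangle\le(\|\hat r\|+\|r'\|)\,\|S_\varepsilon O(\hat h-h')\| .$$
The right side divided by $n$ is $\approx0$. Lemma 4(ii), with $\rho$ arbitrary, gives $\|\hat h-h'\|/\sqrt n\approx0$. Together with Lemma 4(i), (11) and (12), this proves the next theorem.

**Theorem 3.** *Assume (A1) and (A2), with any noise levels. For every deterministic sequence of weights $b$,*
$$\mathcal E_b(\hat\lambda)=\Psi_b(\hat\mu)+o_P(1)\le\Psi_b(\mu_*)+o_P(1).$$

When $\hat\tau\le1$, the definition of $\hat\mu$ reads $\hat\tau=n^{-1}\operatorname{trace}[(\hat\mu HH^T+I)^{-1}]$. This is the form of the surrogate in [23], where $\mu$ is the product of $\lambda$ and a fixed step size. We make no claim about that particular value of $\mu$.

### D. Lower Bound for All Parameters

Assume also (A3). Fix $M$, and consider the solution of (10) at any point of $\Lambda_n$. The vector $q=x-\eta(x)$ is a positive multiple of a subgradient of TV at $f_0+\sigma\eta(x)$. By Lemma 3(iii),
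$$\langle x,q\rangle\le\Big(\|\Pi_{T^\circ}x\|+\frac{16\sigma}\chi\|\eta(x)\|\|x\|\Big)\|q\| .$$
As $w$ is bounded, the bracket has second moment at most $nv(1-d')$, where $d'=d-o(1)$.

Stein's formula and (10) give $\mathbb E\langle x,q\rangle=nv(1-\alpha)$ and $\mathbb E\|q\|^2=n((1-\alpha)^2v+w)$. The Cauchy–Schwarz inequality therefore yields
$$d'\big((1-\alpha)^2v+w\big)\le w. \tag{13}$$

Let $\alpha<1$ and put $\mu'=w/(1-\alpha)^2$. The last equation in (10) becomes $v+\mu'=\operatorname{av}(\xi^2(\mu'+t^{-2}))$. From $\operatorname{av}\xi=1$, Cauchy–Schwarz and (13),
$$A_\varepsilon(\mu')\ge\frac{\mu'}{v+\mu'}\ge d' .$$
Two more applications of Cauchy–Schwarz give
$$e_i=(1-a_i)^2\mu'+\frac{a_i^2}{t_i^2}\ge\frac{\mu'}{1+\mu't_i^2},\qquad(1-\alpha)^2\le R\,\big(1-A_\varepsilon(\mu')\big).$$
Hence, uniformly in $i$,
$$e_i\ge\frac{\mu_*}{1+\mu_*s_i^2}-O(\varepsilon^2)-o(1), \tag{14}$$
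$$\operatorname{av}(t^2e)=1+R-2(1-\alpha)\ge d+\big(\sqrt R-\sqrt{1-d}\big)^2-o(1). \tag{15}$$
Both also hold for $\alpha=1$, where $e_i\ge t_i^{-2}$.

Now take any $\lambda$ with $\|h_\lambda\|^2\le Mn$, and let $h'$ be given by Lemma 5. On the coordinates with $s_i\ge\varepsilon_1$, the vectors $Oh_\lambda$ and $Oh'$ differ in norm by at most $\kappa\sqrt n/\varepsilon_1$. The other coordinates contribute at most $\mu_*\pi(\varepsilon_1)+o(1)$ to $\Psi_b(\mu_*)$. Apply Lemma 4(i) and (14) on the first set of coordinates, and let $n\to\infty$, $\varepsilon\to0$, $\varepsilon_1\to0$ in this order. We obtain $\mathcal E_b(\lambda)\ge\Psi_b(\mu_*)-o_P(1)$, uniformly in $\lambda$.

Next, $\tau(\lambda)\approx R$ and $\mathcal E_{s^2}(\lambda)\approx\operatorname{av}(t^2e)$, while $\Psi_{s^2}(\mu_*)=d$. Adding (15) to the bound for $b=1-s^2$ gives (17) below. Finally, if $M>\sup_n\mu_*$, then every $\lambda$ with $\|h_\lambda\|^2>Mn$ has $\mathcal E_1(\lambda)>\Psi_1(\mu_*)$. With Theorem 3 we arrive at the main result.

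**Theorem 4.** *Assume (A1)–(A3). For every $M$ and every deterministic sequence of weights $b$, uniformly over all $\lambda$ with $\|f(\lambda)-f_0\|^2\le Mn\sigma^2$,*
$$\mathcal E_b(\lambda)\ge\Psi_b(\mu_*)-o_P(1), \tag{16}$$
$$\mathcal E_1(\lambda)\ge\Psi_1(\mu_*)+\big(\sqrt{\tau(\lambda)}-\sqrt{1-d}\big)^2-o_P(1). \tag{17}$$
*Algorithm 1 attains equality in (16) for every $b$, and $\hat\tau=1-d+o_P(1)$. In particular,*
$$\|\hat f-f_0\|^2=\inf_{\lambda>0}\|f(\lambda)-f_0\|^2+o_P(n\sigma^2)=\sigma^2\sum_{i=1}^n\frac{\mu_*}{1+\mu_*s_i^2}+o_P(n\sigma^2).$$

If $d$ stays away from zero, the gap between the ISNR of $\hat f$ and the best ISNR over $\lambda$ tends to 0 dB. By (17), the gap for $\tau=1$ does not.

For a spectrum of $m$ ones and $n-m$ zeros, the last sum equals $\delta(T)(n-\delta(T))/(m-\delta(T))$. That spectrum lies outside (A1), but the value agrees with the one proved in [19] for the oracle-constrained estimator.

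## V. Conclusion

Matching the residual to its degrees of freedom makes it nearly orthogonal to the prediction error. For any blur, this gives the statistical dimension bound with constant one, which is optimal at low noise up to a remainder of order $\sqrt{n\ell}$. For randomly rotated blurs satisfying (A1)–(A3), the same condition also minimizes the restoration error asymptotically. How much of this second conclusion survives for a pure convolution remains open.

## VI. Appendix

### A. Proof of Lemma 1

Put $r=r_\lambda$, $r'=r_{\lambda'}$ and $\theta=\lambda/\lambda'$. Monotonicity of $\partial\mathrm{TV}$ and (5) give $\langle r'-\theta r,r-r'\rangle\ge0$. So $r'$ lies in the ball with diameter $[\theta r,r]$. Thus $\|r-r'\|\le(1-\theta)\|r\|$ and $\|r'\|\ge\theta\|r\|$, which give the first claim. This ball lies inside the ball with diameter $[0,r]$. Hence $\langle r',r-r'\rangle\ge0$, which is the second claim. ∎

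### B. Proof of Lemma 2

We use the finite-dimensional form of Ramer's change of variables [21]. Let $\theta=\pm\sqrt{\ell/n}$ and $r=r_\lambda$. The map $z\mapsto z+\theta r$ is a bi-Lipschitz bijection, so
$$\mathbb E\Big[\det(I+\theta\,\partial_zr)\,e^{-\theta\langle z,r\rangle-\theta^2\|r\|^2/2}\Big]=1 .$$
Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, the determinant is at least $e^{\theta\mathrm{DF}-\theta^2n}$. By Markov's inequality, with probability at least $1-e^{-\ell}$,
$$\theta(\mathrm{DF}-\langle z,r\rangle)\le\theta^2(n+\|r\|^2/2)+\ell .$$
The right side is at most $4\ell$ when $\|r\|^2\le4n$. Now use both signs of $\theta$. ∎

### C. Proof of Lemma 3

(i) Realize $U$ as the row space of a standard Gaussian matrix $\Gamma$. The Sudakov–Fernique inequality gives $\mathbb E\sup_{\mathcal D}\|\Gamma y\|\le(\theta+\sqrt\pi)\sqrt n$, and this supremum is 1-Lipschitz in $\Gamma$. Also $s_{\min}(\Gamma)\ge(1-\sqrt\pi)\sqrt n-O_P(1)$; see [7]. Use $\|P_Uy\|\le\|\Gamma y\|/s_{\min}(\Gamma)$.

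(ii) The argument is in the spirit of [2] and [14, Theorem 3.3]. Let $K$ be a closed convex cone and $L$ a uniformly random subspace of codimension $m$. By [1, Theorem I], for fixed $\iota>0$, the probability that $K\cap L=\{0\}$ tends to one if $m\ge\delta(K)+\iota n$, and to zero if $m\le\delta(K)-\iota n$. Both limits are uniform in $K$.

Take $\iota<c$ and $m=\lceil\delta(T)+\iota n\rceil$, with $L$ independent of $O$. As $S$ has rank $n-o(n)$, the preimage $H^{-1}L$ is uniformly distributed with codimension $m$. So $T\cap H^{-1}L=\{0\}$ with probability tending to one. On this event $T\cap\ker H=\{0\}$, so $HT$ is closed and $C\cap L=\{0\}$. Applying the second limit conditionally on $O$ gives $\mathbb P(\delta(C)\ge m+\iota n)\to0$.

(iii) Write $q=\nabla^T\gamma$. At every pixel where $(\nabla f_0)_i\ne0$, replace $\gamma_i$ by the unit vector along $(\nabla f_0)_i$. This changes $\gamma_i$ by at most $2|(\nabla y)_i|/\Delta$. It produces $q_0\in\partial\mathrm{TV}(f_0)\subset T^\circ$ with
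$$\|q-q_0\|\le16\|y\|/\Delta\le(16\|y\|/\chi)\|q_0\|,$$
where the last step uses (4). If $16\|y\|/\chi<1$, the angle between $q$ and $q_0$ is acute and its sine is at most this number. Otherwise the claim is trivial. ∎

### D. Proof of Lemma 4

*Existence.* Given $(\alpha,w)$, define $v$ by (10). Set $\alpha^+=n^{-1}\mathbb E\operatorname{div}\eta(x)=\mathbb E\langle x,\eta(x)\rangle/(nv)$, which lies in $[0,1]$, and $w^+=n^{-1}\mathbb E\|\eta(x)-\alpha^+x\|^2$. Since $\alpha^+x$ is the best approximation of $\eta(x)$ by a multiple of $x$,
$$w^+\le n^{-1}\mathbb E\|\eta(x)-x\|^2\le\operatorname{Lip}(F)^2/(n\varepsilon^4).$$
The map $(\alpha,w)\mapsto(\alpha^+,w^+)$ is continuous, so Brouwer's theorem gives a fixed point.

*A Gaussian coupling.* We may pass to subsequences freely. Put $\nu^2=1+w$, and write $y\simeq y'$ if $\|y-y'\|=o_P(\nu\sqrt n)$. Define
$$\psi(x)=\eta(x)-\alpha x,\qquad\varphi(u)=Bu+\Xi z .$$
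Let $x\sim N(0,vI)$, and let $u\sim N(0,wI)$ be independent of $z$. Then (9), (10) and Stein's formula give
$$\mathbb E\|\psi(x)\|^2=nw,\quad\mathbb E\|\varphi(u)\|^2=nv,\quad\mathbb E\langle x,\psi(x)\rangle=\mathbb E\langle u,\varphi(u)\rangle=0. \tag{18}$$

Consider two $O(\nu)$-Lipschitz functions of finitely many standard Gaussian vectors, with second moments $O(\nu^2n)$. By the Gaussian Poincaré inequality, their inner product is within $O_P(\nu^2\sqrt n)$ of its mean. We use this throughout.

For fixed $K$ we construct $x_0,u_0,x_1,\dots,u_K,x_{K+1}$ such that
$$O\psi(x_j)\simeq u_j,\qquad O^T\varphi(u_j)\simeq x_{j+1}. \tag{19}$$
Here $x_j\sim N(0,vI)$ is a deterministic linear combination of $G_0,\dots,G_j$, and $u_j\sim N(0,wI)$ is one of $G_0',\dots,G_j'$. The vectors $G_i$, $G_i'$ and $z$ are independent and standard Gaussian. The matrix $O$ is revealed gradually, by querying its action or that of $O^T$ on single vectors.

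Start with $x_0=\sqrt v\,G_0$, independent of $(O,z)$. To construct $u_j$, write
$$\psi(x_j)=\sum_i\beta_i\psi(x_i)+y,$$
where the sum is the $L^2(\mathbb P)$ projection onto those earlier $\psi(x_i)$ at which a query was made. Set
$$u_j=\sum_i\beta_iu_i+\varsigma G_j',\qquad\varsigma^2=\mathbb E\|y\|^2/n .$$
By induction the queried $u_i$ have the same $L^2$ inner products as the $\psi(x_i)$. So $u_j\sim N(0,wI)$.

Along a subsequence, either $\varsigma/\nu\to0$ or $\varsigma/\nu$ is bounded below. In the first case we take $G_j'$ independent of everything else, make no query, and (19) holds. In the second case we query $Oy$. This rule keeps the coefficients $\beta_i$ bounded.

Let $E$ be the subspace on which $O$ is already known. It is spanned by the earlier queries to $O$ and the answers to the earlier queries to $O^T$. Each such answer is $\simeq$ a multiple of some $G_i$. These vectors and $y$ have norms of order $\nu\sqrt n$, and they are asymptotically orthogonal. This follows from the choice of the $\beta_i$, and from the fact that $\mathbb E\langle G_i,\psi(x_l)\rangle$ is a multiple of $\mathbb E\langle x_l,\psi(x_l)\rangle=0$. Thus $P_Ey\simeq0$.

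Given the past, $O$ maps $E^\perp$ onto $(OE)^\perp$ uniformly at random. The direction of $OP_{E^\perp}y$ can therefore be realized as that of the projection of a fresh Gaussian vector $G_j'$ onto $(OE)^\perp$. Since $\dim E$ is bounded, $Oy\simeq\varsigma G_j'$, which proves the first relation in (19). The construction of $x_{j+1}$ is identical, with $\varphi$ and $O^T$ in place of $\psi$ and $O$.

*Convergence.* Let $x,x'\sim N(0,vI)$ have cross-covariance $\theta vI$. Expanding in Hermite polynomials and using $1-\theta^m\le m(1-\theta)$ gives
$$\mathbb E\|\psi(x)-\psi(x')\|^2\le\tfrac1n\mathbb E\|x-x'\|^2\;\mathbb E\|\partial\psi(x)\|_F^2\le\alpha(1-\alpha)\,\mathbb E\|x-x'\|^2 .$$
The last step holds because $\partial\eta$ is symmetric with eigenvalues in $[0,1]$ and has mean trace $n\alpha$. With (9) and (19),
$$\mathbb E\|x_{j+2}-x_{j+1}\|^2\le(1-\varepsilon^2)\,\mathbb E\|x_{j+1}-x_j\|^2+o(\nu^2n).$$

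Put $x=x_K$, $u=u_K$, $\bar h=\eta(x)$ and $\bar p=k(x-\bar h)\in\partial F(\bar h)$. Up to errors $O((1-\varepsilon^2)^{K/2}\nu\sqrt n)+o_P(\nu\sqrt n)$, we have $O\psi(x)=u$ and $Ox=\varphi(u)$. The identities preceding (9) then give, with errors of the same order,
$$(O\bar h)_i=\omega_iu_i+\frac{a_i}{t_i}z_i,\qquad O\bar p=S_\varepsilon(z-S_\varepsilon O\bar h). \tag{20}$$
The second relation is the optimality condition of (8), whose objective is $\varepsilon^2$-strongly convex. Hence $\|h-\bar h\|$ and $\|p-\bar p\|$ are also of that order. Part (i) follows from the first relation in (20) on letting $n\to\infty$ and then $K\to\infty$.

*Proof of (ii).* We may assume $\rho\le c_0/4$. Define
$$D(y)=F(\bar h+y)-F(\bar h)-\langle\bar p,y\rangle,\qquad\mathcal D=\{y:\|y\|=\rho\sqrt n,\ D(y)\le2\rho'n\}.$$
We first bound the Gaussian width of $\mathcal D$. Let
$$\Phi(x)=\max_y\{\langle x,y\rangle-\|y\|^2/2-F(y)/k\},$$
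whose gradient is $\eta$, and let $G$ be independent of everything else. Testing the maximum for $x+\rho G$ at $\bar h+y$ gives
$$\rho\langle G,y\rangle\le\frac{\|y\|^2}2+\frac{D(y)}k+Z,\qquad Z=\int_0^\rho\langle G,\eta(x+\theta G)-\eta(x)\rangle\,d\theta .$$

The function $\varsigma\mapsto n^{-1}\mathbb E\langle G,\eta(\varsigma G)\rangle$ is 1-Lipschitz, and $v\ge1$. By Stein's formula it follows that $\mathbb E\operatorname{div}\eta(x+\theta G)\le n(\alpha+\theta)$. Hence $\mathbb EZ\le(\alpha+\rho)\rho^2n/2$. Also $\mathbb E_GZ$ is $O(\sqrt n)$-Lipschitz in $x$, so it equals $\mathbb EZ+o_P(n)$.

The normalized set $\mathcal D/(\rho\sqrt n)$ therefore has width at most
$$\sqrt n\Big(\frac{1+\alpha+\rho}2+\frac{2\rho'}{k\rho^2}+o_P(1)\Big).$$
For $\rho'$ small, this is below $(1-c_0/4)\sqrt n$ with probability tending to one.

Let $V$ be spanned by the coordinates with $s_i<\varepsilon_1$, and let $E$ be the revealed subspace at the end of the construction. The space $OE$ has an asymptotically orthogonal basis. Every bounded linear combination of its elements is $\simeq U_1+BU_2+\theta\,\Xi z$, where $U_1,U_2$ are combinations of the $G_i'$. Such a vector has independent centered coordinates.

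Since $\alpha\le1-c_0$, the entries $B_i=\omega_i(k-t_i^2)/k$ and $\Xi_i=\omega_it_i/k$ are bounded. Moreover $\operatorname{av}\Xi^2\ge1$, and $\operatorname{av}B^2$ is bounded below for small $\varepsilon$ because the limit law is not a point mass. As $\operatorname{av}B=0$, each coordinate variance is at most $C_0$ times their average, with $C_0$ independent of $\varepsilon$ and $K$. Thus
$$\|P_VP_{OE}\|^2\le C_0\pi(\varepsilon_1)+o_P(1).$$

Given the past, $U=O^TP_{(OE)^\perp}V$ is uniformly distributed in $E^\perp$, and $\mathcal D$ is fixed. Also
$$\|P_VOy\|\le\|P_VP_{OE}\|\|y\|+\|P_Uy\| .$$
Apply Lemma 3(i) in $E^\perp$, with $\varepsilon_1$ small in terms of $c_0$ and the limit law. We get $\|P_VOy\|\le(1-c_0/8)\|y\|$ on $\mathcal D$. After decreasing $\rho'$, this gives
$$\|S_\varepsilon Oy\|^2\ge\varepsilon_1^2c_0\rho^2n/8>2\rho'n\qquad(y\in\mathcal D).$$
The convex set $\mathcal N=\{y:D(y)\le2\rho'n,\ \|S_\varepsilon Oy\|^2\le2\rho'n\}$ contains $0$ and misses the sphere of radius $\rho\sqrt n$. So it lies inside that sphere.

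Finally, let $y$ satisfy the two hypotheses in (ii). Then $\|y-h\|\le\sqrt{\rho'n}/\varepsilon$. Since $p\in\partial F(h)$,
$$D(y-\bar h)\le F(y)-F(h)-\langle p,y-h\rangle+\langle p-\bar p,y-\bar h\rangle .$$
For $K$ large, depending on $\varepsilon$, $\rho'$ and the bound on $w$, we get $y-\bar h\in\mathcal N$ and $\|h-\bar h\|\le\rho\sqrt n$. Hence $\|y-h\|\le2\rho\sqrt n$. ∎

### E. Proof of Lemma 5

Let $h_\lambda^\varepsilon$ and $r_\lambda^\varepsilon$ be the solution and residual of (8), and let $P$ project onto the coordinates with $s_i<\varepsilon$. Put $y=O(h_\lambda-h_\lambda^\varepsilon)$. Monotonicity of $\partial F$ gives
$$\|S_\varepsilon y\|^2\le\big\langle(S-S_\varepsilon)z+(S_\varepsilon^2-S^2)Oh_\lambda,\ y\big\rangle .$$
Therefore
$$\|S_\varepsilon y\|\le\|Pz\|+\varepsilon\|h_\lambda\|,\qquad\|r_\lambda-r_\lambda^\varepsilon\|\le\|Pz\|+2\varepsilon\|h_\lambda\|. \tag{21}$$
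Here $\|Pz\|\le(\sqrt{\pi(\varepsilon)}+o_P(1))\sqrt n$. In particular, for a constant $M'$, the parameters under consideration have $\|r^\varepsilon_\lambda\|^2\le M'n$ with probability tending to one.

Define
$$N(\lambda)=\min\big(\|r_\lambda^\varepsilon\|^2/n,\ M'+2\big),\qquad m(\lambda)=\mathbb EN(\lambda).$$
By Lemma 1, (4) and (5) for the truncated problem, both functions are continuous and nonincreasing, and they tend to zero as $\lambda\to\infty$. Lemma 4(i) and $R\ge\varepsilon^2w$ show that $N-m\to0$ in probability along every deterministic sequence of parameters. By approximation this includes the limit $\lambda=0+$. They also show that $w$ is bounded wherever $m\le M'+1$.

Fix an integer $I>2(M'+2)/\varepsilon^2$. Choose $\lambda^{(1)}>\dots>\lambda^{(I-1)}$ with $m(\lambda^{(j)})=j\,m(0+)/I$, and let $\Lambda_n$ consist of those with $m\le M'+1$.

Given $\lambda$, take as $\lambda'$ the smallest $\lambda^{(j)}\ge\lambda$, or $\lambda^{(1)}$ if there is none. By monotonicity, with probability tending to one and for all admissible $\lambda$, we have $\lambda'\in\Lambda_n$ and $|N(\lambda)-N(\lambda')|\le\varepsilon^2$. Lemma 1 then gives
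$$\|S_\varepsilon O(h_\lambda^\varepsilon-h')\|=\|r_\lambda^\varepsilon-r'\|\le\varepsilon\sqrt n .$$
If $\lambda'<\lambda$, then also $\|r_\lambda^\varepsilon\|\le\varepsilon\sqrt n$. Combining these bounds with (21) proves the lemma. ∎

## References

[1] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp. Living on the edge: Phase transitions in convex programs with random data. *Inf. Inference*, 3(3):224–294, 2014.

[2] D. Amelunxen, M. Lotz, and J. Walvin. Effective condition number bounds for convex regularization. *IEEE Trans. Inf. Theory*, 66(4):2501–2516, 2020.

[3] P. C. Bellec and C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 49(4):1864–1903, 2021.

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 325:333–366, 2014.

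[5] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12(6):805–849, 2012.

[6] S. Chatterjee and S. Goswami. New risk bounds for 2D total variation denoising. *IEEE Trans. Inf. Theory*, 67(6):4060–4091, 2021.

[7] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. I, pages 317–366. North-Holland, 2001.

[8] A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, and P. Schniter. Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis. In *Proc. NeurIPS*, 2018.

[9] N. P. Galatsanos and A. K. Katsaggelos. Methods for choosing the regularization parameter and estimating the noise variance in image restoration and their relation. *IEEE Trans. Image Process.*, 1(3):322–336, 1992.

[10] C. Gerbelot, A. Abbara, and F. Krzakala. Asymptotic errors for high-dimensional convex penalized linear regression beyond Gaussian matrices. In *Proc. COLT*, 2020.

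[11] P. Hall and D. M. Titterington. Common structure of techniques for choosing smoothing parameters in regression problems. *J. Roy. Statist. Soc. Ser. B*, 49(2):184–198, 1987.

[12] Y. Li and P. Sur. Spectrum-aware debiasing: A modern inference framework with applications to principal components regression. arXiv:2309.07810.

[13] V. A. Morozov. *Methods for Solving Incorrectly Posed Problems*. Springer, 1984.

[14] S. Oymak and B. Hassibi. Sharp MSE bounds for proximal denoising. arXiv:1305.2714.

[15] S. Oymak, C. Thrampoulidis, and B. Hassibi. The squared-error of generalized LASSO: A precise analysis. arXiv:1311.0830.

[16] S. Rangan, P. Schniter, and A. K. Fletcher. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 65(10):6664–6684, 2019.

[17] L. Rudin, S. Osher, and E. Fatemi. Nonlinear total variation based noise removal algorithms. *Physica D*, 60:259–268, 1992.

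[18] B. Tan, A. Yang, and C. Rush. Spectral dependence of convex regularization: Fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

[19] C. Thrampoulidis and B. Hassibi. Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values. arXiv:1503.07236.

[20] C. Thrampoulidis, A. Panahi, and B. Hassibi. Asymptotically exact error analysis for the generalized $\ell_2^2$-LASSO. arXiv:1502.06287.

[21] A. S. Üstünel and M. Zakai. *Transformation of Measure on Wiener Space*. Springer, 2000.

[22] S. Vaiter, C.-A. Deledalle, J. Fadili, G. Peyré, and C. Dossal. The degrees of freedom of partly smooth regularizers. *Ann. Inst. Statist. Math.*, 69(4):791–832, 2017.

[23] Y.-W. Wen and R. H. Chan. Parameter selection for total-variation-based image restoration using discrepancy principle. *IEEE Trans. Image Process.*, 21(4):1770–1781, 2012.
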